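# Staircase formulae for bivariate p-boxes bounded by distribution functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate p-box bounds the probabilities of the events $\{X\le x,\,Y\le y\}$. We ask what it implies for other monotone events, such as $\{X+Y<t\}$ or $\{X>Y\}$. When both bounds are distribution functions, we prove that the lower probability of a monotone event is the best inclusion–exclusion bound over the staircases it contains. This gives best-possible bounds on the distribution of a sum when the copula lies between two given copulas. The formula can fail when only one bound is a distribution function. In that case, the same method shows that the rectangle inequalities of Montes, Miranda, Pelessoni and Vicig characterise coherence. In particular, an imprecise copula is the envelope of a set of copulas as soon as one of its bounds is a copula.

## 1. Introduction

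This paper deals with the inferences that can be drawn about two random variables $X,Y$ from a lower and an upper bound on their joint distribution function, that is, from a *bivariate p-box* [9]. Montes, Miranda, Pelessoni and Vicig [6] showed how to build such a model from two marginal p-boxes and a set of copulas. Their results concern the quadrants $\{X\le x,\,Y\le y\}$ and their complements. Here we ask whether the lower probability of a general monotone event can also be read off from the two bounds.

For a single variable, the lower probability of an event is obtained by approximating it from within by unions of intervals [12]. For two variables with known marginals, the best bounds on the distribution of $X+Y$ were found by Makarov [5] and Rüschendorf [10]; see also [2, 15]. Williamson and Downs [14] incorporated a lower bound on the copula. In these results a single quadrant suffices.

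With two-sided information, several quadrants must be combined. Lux and Rüschendorf [4] and Bartl et al. [1] characterised the exact bound through an infinite-dimensional dual problem. In [4], computable bounds are derived by restricting that problem to a smaller family of combinations of quadrants. The idea of bounding probabilities in this way is therefore not new. Our contribution is to show that, for two variables and for bounds that are distribution functions, the simplest such combinations are already exact (Theorem 1 in Section 3). The hypothesis covers the two models singled out in [6], unknown dependence and independence, as well as any interval between two copulas. We also show by examples that the formula can fail if either bound is not a distribution function, if the event is not monotone, or if there are three variables.

In Section 4 we apply the same method to a problem raised in [6]: whether four inequalities on rectangles are sufficient for coherence. Omladič and Stopar [8] proved that in general they are not, and gave criteria involving arbitrary finite families of rectangles. Positive answers are known when one bound is a Fréchet–Hoeffding bound, as a consequence of [7], and for discrete bounds arising from dense alternating sign matrices [3]. We prove that the answer is positive whenever one of the bounds is a distribution function (Theorem 2).

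Both proofs modify a solution of a linear programme one rectangle at a time. This is in the spirit of Tchen's rearrangement argument [11], applied here to the dual variables. Section 5 treats sums and comparisons of random variables, and Section 6 lists some open problems.

## 2. Preliminary concepts

### 2.1. Bivariate p-boxes

For $p=(x,y)\in\overline{\mathbb R}^2$, let $A_p=\{(s,t)\in\mathbb R^2:s\le x,\ t\le y\}$. A map $F:\overline{\mathbb R}^2\to[0,1]$ is *standardized* if it is increasing in each argument, vanishes when an argument is $-\infty$, and satisfies $F(+\infty,+\infty)=1$. It is a *distribution function* if it is also *2-increasing*:
$$F(x_2,y_2)+F(x_1,y_1)-F(x_1,y_2)-F(x_2,y_1)\ge0\qquad(x_1\le x_2,\ y_1\le y_2).$$
As in [6], no continuity is required. Monotonicity is always meant in the weak sense.

A *bivariate p-box* is a pair $\underline F\le\overline F$ of standardized functions. Its *credal set* $\mathcal M$ consists of the finitely additive probabilities $P$ on the subsets of $\mathbb R^2$ such that $\underline F(p)\le P(A_p)\le\overline F(p)$ for all $p$. Every distribution function has the form $p\mapsto P(A_p)$ for some finitely additive probability $P$. Thus $\mathcal M\neq\emptyset$ whenever one of the bounds is a distribution function.

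**Definition 1** ([9, 13]). If $\mathcal M\ne\emptyset$, the *natural extension* of the p-box is given by
$$\underline E(G)=\inf_{P\in\mathcal M}P(G),\qquad \overline E(G)=1-\underline E(G^c).$$
The p-box is *coherent* if moreover $\underline E(A_p)=\underline F(p)$ and $\overline E(A_p)=\overline F(p)$ for every $p$.

By [6, Proposition 1], a coherent p-box satisfies, for $x_1\le x_2$ and $y_1\le y_2$,
$$\underline F(x_2,y_2)+\overline F(x_1,y_1)-\underline F(x_1,y_2)-\underline F(x_2,y_1)\ge0,\tag{I-RI1}$$
$$\overline F(x_2,y_2)+\underline F(x_1,y_1)-\underline F(x_1,y_2)-\underline F(x_2,y_1)\ge0,\tag{I-RI2}$$
$$\overline F(x_2,y_2)+\overline F(x_1,y_1)-\overline F(x_1,y_2)-\underline F(x_2,y_1)\ge0,\tag{I-RI3}$$
$$\overline F(x_2,y_2)+\overline F(x_1,y_1)-\underline F(x_1,y_2)-\overline F(x_2,y_1)\ge0.\tag{I-RI4}$$

### 2.2. Imprecise copulas

A *copula* is a 2-increasing function $C$ on $[0,1]^2$ with $C(u,0)=C(0,u)=0$ and $C(u,1)=C(1,u)=u$. The smallest and the greatest copulas are $C_{\rm L}(u,v)=\max\{u+v-1,0\}$ and $C_{\rm M}(u,v)=\min\{u,v\}$.

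An *imprecise copula* [6] is a pair $(\underline C,\overline C)$ of functions on $[0,1]^2$ that have these boundary values and satisfy (I-RI1)–(I-RI4). Both functions are then increasing in each argument, and $\underline C\le\overline C$ [6, Proposition 2].

Let $(\underline F_X,\overline F_X)$ and $(\underline F_Y,\overline F_Y)$ be univariate p-boxes, that is, ordered pairs of univariate distribution functions. If $\underline C,\overline C$ are the envelopes of a set of copulas, then
$$\underline F(x,y)=\underline C(\underline F_X(x),\underline F_Y(y)),\qquad \overline F(x,y)=\overline C(\overline F_X(x),\overline F_Y(y))\tag{1}$$
is a coherent p-box [6, Proposition 4]. When $\underline C\le\overline C$ are themselves copulas, both bounds in (1) are distribution functions.

### 2.3. Monotone events and staircases

Let $\mathcal A$ be the algebra generated by the sets $A_p$. The indicator of $S\in\mathcal A$ has a unique finite expansion $1_S=\sum_pc_p1_{A_p}$ with $p\in(-\infty,+\infty]^2$. Define
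$$V(S)=\sum_p\big(c_p^+\,\underline F(p)-c_p^-\,\overline F(p)\big),$$
where $c^\pm=\max\{\pm c,0\}$. Clearly $V(S)\le P(S)$ for every $P\in\mathcal M$.

**Definition 2.** An event $G\subseteq\mathbb R^2$ is *monotone* if $1_G$ is either increasing in $x$ for all $y$ or decreasing in $x$ for all $y$, and likewise with the variables exchanged. This gives four possible *orientations*. We call $G$ *decreasing* if $1_G$ is decreasing in both variables. A *staircase* is a monotone event that belongs to $\mathcal A$.

A non-empty decreasing staircase can be written as $S=\bigcup_{i=1}^kA_{(x_i,y_i)}$ with $x_1<\dots<x_k$ and $y_1>\dots>y_k$. Then
$$V(S)=\sum_{i=1}^k\underline F(x_i,y_i)-\sum_{i=1}^{k-1}\overline F(x_i,y_{i+1}).\tag{2}$$
The empty set is a staircase of every orientation, and $V(\emptyset)=0$.

## 3. Natural extension to monotone events

### 3.1. Reduction to finite grids

A *grid* $\Gamma$ is given by points $-\infty=x_0<\dots<x_m=+\infty$ and $-\infty=y_0<\dots<y_n=+\infty$. We index its *nodes* $(x_i,y_j)$ by $N=\{0,\dots,m\}\times\{0,\dots,n\}$. We index its *cells* $\big((x_{i-1},x_i]\times(y_{j-1},y_j]\big)\cap\mathbb R^2$ by $K=\{1,\dots,m\}\times\{1,\dots,n\}$. A function $H:N\to\mathbb R$ gives the cell $(i,j)$ the mass
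$$\mu_H(i,j)=H(i,j)+H(i-1,j-1)-H(i-1,j)-H(i,j-1).$$
We call $H$ *feasible* if $\mu_H\ge0$ and $\underline F\le H\le\overline F$ on $N$.

For an event $G$, let $G_\Gamma$ be the set of cells contained in $G$, and put
$$e_\Gamma(G)=\min\{\mu_H(G_\Gamma):H\text{ feasible}\}.$$
This number cannot decrease when the grid is refined.

**Lemma 1.** *Assume that $\mathcal M\neq\emptyset$.*

*(a) $\underline E(G)=\sup_\Gamma e_\Gamma(G)$ for every event $G$.*

*(b) If $\underline F$ and $\overline F$ are the distribution functions of Borel probability measures on $\mathbb R^2$ and $G$ is open, then $\underline E(G)$ is attained by a Borel probability measure whose distribution function lies in the p-box.*

*Proof.* (a) Each $P\in\mathcal M$ defines a feasible $H$ with $\mu_H(G_\Gamma)\le P(G)$. Hence $e_\Gamma(G)\le\underline E(G)$.

Conversely, take an optimal $H$ on $\Gamma$ and place the mass of each cell at one of its points, chosen outside $G$ whenever possible. The resulting probability $P_\Gamma$ respects the bounds at the nodes, and $P_\Gamma(G)=e_\Gamma(G)$. The finitely additive probabilities form a compact set under pointwise convergence. So the net $(P_\Gamma)$, directed by refinement, has a cluster point $P$. Every point of $\overline{\mathbb R}^2$ is eventually a node, whence $P\in\mathcal M$. Moreover $P(G)\le\sup_\Gamma e_\Gamma(G)$.

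(b) Let $P_k=P_{\Gamma_k}$, where the finite coordinates of $\Gamma_k$ are the multiples of $2^{-k}$ in $[-k,k]$. The bounds on the marginals make $(P_k)$ tight, so a subsequence converges weakly to some $P$. Since $G$ is open, $P(G)\le\underline E(G)$.

Let $p\in\mathbb R^2$, and let $q$ be a dyadic point that is larger in both coordinates. By the portmanteau theorem,
$$P(A_p)\le P(\operatorname{int}A_q)\le\overline F(q),\qquad P(A_q)\ge\underline F(q)\ge\underline F(p).$$
Letting $q\downarrow p$ gives $\underline F(p)\le P(A_p)\le\overline F(p)$, and infinite coordinates follow by taking limits. Thus $P$ extends to an element of $\mathcal M$, and $P(G)=\underline E(G)$. ∎

We now fix a grid. In Lemmas 2–4 and Propositions 1 and 2, the bounds $\underline F\le\overline F$ may be any real functions on $N$ that admit a feasible $H$. Intervals of indices are intervals of integers.

Surround $K$ with a *frame* of extra cells, obtaining $K^+=\{0,\dots,m+1\}\times\{0,\dots,n+1\}$. For $f:K^+\to\mathbb R$ and $(i,j)\in N$, put
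$$\Delta f(i,j)=f(i,j)+f(i+1,j+1)-f(i+1,j)-f(i,j+1).$$
For $i\le a$ and $j\le b$, telescoping gives
$$\sum_{[i,a)\times[j,b)}\Delta f=f(i,j)+f(a,b)-f(i,b)-f(a,j).\tag{3}$$
If $f$ vanishes on the frame, summation by parts gives
$$\langle\Delta f,H\rangle:=\sum_N\Delta f\cdot H=\sum_Kf\,\mu_H.\tag{4}$$
Define
$$V(f)=\sum_N\big((\Delta f)^+\underline F-(\Delta f)^-\overline F\big)=\min_{\underline F\le H\le\overline F}\langle\Delta f,H\rangle .$$
A functional of this kind is also used in [8]. If the bounds come from a p-box and $S$ is a union of cells, then $V(1_S)=V(S)$, as one sees by applying (4) to point masses.

Given $\gamma:K^+\to\mathbb R$, a *minorant* of $\gamma$ is a function $f\le\gamma$ that agrees with $\gamma$ on the frame. A cell where $f<\gamma$ is called *slack*.

**Lemma 2.** *We have*
$$\min\{\langle\Delta\gamma,H\rangle:H\text{ feasible}\}=\max\{V(f):f\text{ a minorant of }\gamma\}.$$
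*If $H$ and $f$ are optimal, then $H=\underline F$ where $\Delta f>0$, $H=\overline F$ where $\Delta f<0$, and $\mu_H=0$ on the slack cells.*

*Proof.* Attach multipliers $\psi\ge0$ to the constraints $\mu_H\ge0$, and set $\psi=0$ on the frame. By (4), the Lagrangian is $\langle\Delta(\gamma-\psi),H\rangle$. Its minimum over $\underline F\le H\le\overline F$ is $V(\gamma-\psi)$, so the equality is linear programming duality. For optimal $H$ and $f$, both inequalities in
$$V(f)\le\langle\Delta f,H\rangle=\langle\Delta\gamma,H\rangle-\sum_K(\gamma-f)\mu_H\le\langle\Delta\gamma,H\rangle$$
are equalities. This gives the second statement. ∎

Among the optimal minorants there is one with the largest sum $\sum_Kf$, because those whose sum is at least a given number form a compact set. We call such a minorant *maximal*.

A *rectangle* is a non-empty set of cells $R=(r,a]\times(s,b]\subseteq K$. Its *main corners* are the nodes $(r,s)$ and $(a,b)$. Its *opposite corners* are $(r,b)$ and $(a,s)$. The function $\Delta1_R$ equals $1$ at the main corners, $-1$ at the opposite corners, and $0$ elsewhere.

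**Lemma 3.** *Let $f$ be a maximal minorant and let $R$ be a rectangle of slack cells. None of the following can occur:*

*(a) $\overline F$ is 2-increasing, and $\Delta f<0$ at both main corners;*

*(b) $\underline F$ is 2-increasing, and $\Delta f>0$ at both opposite corners;*

*(c) (I-RI1) and (I-RI2) hold, $\Delta f>0$ at both opposite corners, and $\Delta f<0$ at one main corner.*

*Proof.* For small $\varepsilon>0$, the function $f+\varepsilon1_R$ is a minorant with a larger sum. We compare its value with that of $f$, corner by corner.

At a main corner $p$, the corresponding term of $V$ changes by at least $\varepsilon\underline F(p)$. It changes by exactly $\varepsilon\overline F(p)$ if $\Delta f(p)<0$. At an opposite corner $p$, it changes by at least $-\varepsilon\overline F(p)$. It changes by exactly $-\varepsilon\underline F(p)$ if $\Delta f(p)>0$.

The total change is therefore at least $\varepsilon\mu_{\overline F}(R)$ in case (a), and at least $\varepsilon\mu_{\underline F}(R)$ in case (b). In case (c) it is at least $\varepsilon$ times the left-hand side of (I-RI1) or (I-RI2). In each case it is non-negative, contradicting the maximality of $f$. ∎

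### 3.2. The staircase formula

A minorant may take negative values and oscillate. The next lemma shows that a maximal one does neither when the event is decreasing.

For a decreasing set of cells $L\subseteq K$, let $\gamma_L$ be the indicator of the union of $L$ with row $0$ and column $0$ of $K^+$. This function is decreasing on $K^+$.

**Lemma 4.** *If $\underline F$ and $\overline F$ are 2-increasing, every maximal minorant $f$ of $\gamma_L$ is decreasing in both coordinates. In particular, $0\le f\le1$.*

*Proof.* Write $\gamma=\gamma_L$. By symmetry it suffices to treat the first coordinate. Suppose that $f(a,j)<f(a+1,j)$ for some $a$ and $j$. Any such cell $(a,j)$ is slack, because $f(a+1,j)\le\gamma(a+1,j)\le\gamma(a,j)$. In particular it lies in $K$.

Fix $a$, and let $(s,b]$ be a maximal interval of indices $j$ with this property. Then
$$\Delta f(a,s)>0,\qquad\Delta f(a,b)<0.$$

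*Case 1: $\gamma(a,s+1)=1$.* Let $k\le s$ be the largest index such that $(a,k)$ is not slack. It exists because of the frame. Then $f(a,k)=\gamma(a,k)=1$, and $(a,j)$ is slack for $k<j\le b$.

Since $f=1$ on column $0$, Eq. (3) shows that the sum of $\Delta f$ over $[0,a)\times[k,b)$ is $f(a,b)-1<0$. Choose in this range a node $(r,l)$ with $\Delta f(r,l)<0$ and $r$ as large as possible. For $r<i\le a$ and $k<j\le b$, the sum of $\Delta f$ over $[i,a)\times[k,j)$ is then non-negative. By (3),
$$f(i,j)\le f(a,j)+f(i,k)-1\le f(a,j)<\gamma(a,j)\le\gamma(i,j).$$
So the rectangle $(r,a]\times(l,b]$ consists of slack cells, contradicting Lemma 3(a).

*Case 2: $\gamma(a,s+1)=0$.* Let $k>s+1$ be the smallest index such that $(a,k)$ is not slack. Then $f(a,k)=\gamma(a,k)=0$, and $f(a,j)<0$ for $s<j<k$.

By (3), the sum of $\Delta f$ over $[0,a)\times[s+1,k)$ is $-f(a,s+1)>0$. Choose in this range a node $(r,l)$ with $\Delta f(r,l)>0$ and $r$ as large as possible. For $r<i\le a$ and $s<j<k$, the sum of $\Delta f$ over $[i,a)\times[j,k)$ is non-positive. Therefore
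$$f(i,j)\le f(i,k)+f(a,j)<f(i,k)\le\gamma(i,k)\le\gamma(i,j).$$
So the rectangle $(r,a]\times(s,l]$ consists of slack cells, contradicting Lemma 3(b). ∎

The level sets of such an $f$ are staircases, but they may have corners at nodes where $\Delta f=0$, which can lower their value. We shall instead follow a path that turns only when it has to.

**Proposition 1.** *Let $\underline F\le\overline F$ be 2-increasing functions on $N$ that agree at the four corners of $N$. For every monotone set of cells $L\subseteq K$,*
$$\min\{\mu_H(L):H\text{ feasible}\}=\max_SV(1_S),$$
*where $S$ ranges over the monotone subsets of $L$ with the same orientation.*

*Proof.* Replacing each $H(i,j)$ by $-H(m-i,j)$ reflects the masses and exchanges the roles of the two bounds. It preserves the hypotheses and, by (4), the value $V$ of the reflected sets. The same holds for the second coordinate. We may thus assume that $L$ is decreasing. The inequality $\ge$ follows from (4).

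Let $H$ be optimal in Lemma 2 for $\gamma=\gamma_L$, and let $f$ be a maximal minorant. Give the four unit edges at a node $(i,j)$ the weights
$$\begin{aligned}w_{\rm left}&=f(i,j)-f(i,j+1),& w_{\rm right}&=f(i+1,j)-f(i+1,j+1),\\ w_{\rm up}&=f(i,j+1)-f(i+1,j+1),& w_{\rm down}&=f(i,j)-f(i+1,j).\end{aligned}$$
An edge receives the same weight from both of its ends. The weights are non-negative by Lemma 4, and
$$\Delta f(i,j)=w_{\rm left}-w_{\rm right}=w_{\rm down}-w_{\rm up}.\tag{5}$$

Construct a path that moves rightwards or downwards, as follows. It enters $(0,n)$ from above, along an edge of weight $1$. At each node it continues straight if the next edge has positive weight, and turns otherwise. By (5):

- if it turns from rightwards to downwards, then $\Delta f=w_{\rm left}>0$ and $w_{\rm down}>0$;
- if it turns from downwards to rightwards, then $\Delta f=-w_{\rm up}<0$ and $w_{\rm right}>0$.

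Hence all its edges have positive weight. By the values of $f$ on the frame, it can only leave $N$ rightwards from $(m,0)$.

Let $h_i$ be the height of its step from first coordinate $i-1$ to $i$, and put $S=\{(i,j)\in K:j\le h_i\}$. This set is decreasing. Since
$$1\ge f(i,h_i)>f(i,h_i+1)\ge0,$$
we have $f>0$ on $S$ and $f<1$ on $K\setminus S$. So $S\subseteq L$, and the cells of $L\setminus S$ are slack. By Lemma 2, $\mu_H(S)=\mu_H(L)$.

The function $\Delta\gamma_S$ is $1$ at the turns of the first kind, $-1$ at those of the second kind, and $0$ elsewhere. Wherever it is non-zero, it has the sign of $\Delta f$. Moreover $\Delta1_S=\Delta\gamma_S$ except at $(0,0)$, where the two bounds agree. Lemma 2 and Eq. (4) now give
$$V(1_S)=\langle\Delta1_S,H\rangle=\mu_H(S)=\mu_H(L),$$
which proves the inequality $\le$. ∎

**Theorem 1 (Staircase formula).** *Let $\underline F\le\overline F$ be bivariate distribution functions. For every monotone event $G$,*
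$$\underline E(G)=\sup\{V(S):S\subseteq G\text{ a staircase with the orientation of }G\}.$$
*If $G$ is open and both bounds come from Borel probability measures on $\mathbb R^2$, this value is attained by a Borel probability measure in the p-box.*

*Proof.* The inequality $\ge$ is immediate. For any grid $\Gamma$, the set $G_\Gamma$ is monotone with the orientation of $G$. The bounds agree at the four corners of the grid because they are standardized. By Proposition 1, $e_\Gamma(G)=V(S)$ for some staircase $S\subseteq G$ of that orientation. It remains to apply Lemma 1. ∎

Complements of monotone events are monotone, so the theorem also determines upper probabilities. For a decreasing event $G$, we obtain $\overline E(G)$ by exchanging $\underline F$ and $\overline F$ in (2) and taking the infimum over the decreasing staircases that contain $G$.

**Remark 1.** On a finite grid, the maximum in Proposition 1 is a longest path problem. For decreasing $L$, a turn from rightwards to downwards earns $\underline F$, and a turn from downwards to rightwards costs $\overline F$. Dynamic programming with two states per node solves it in $O(mn)$ arithmetic operations. ♦

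### 3.3. Limits of the formula

We show next that coherence cannot replace the hypothesis of Theorem 1 for either bound. In the first two examples, $F_{abcd}$ denotes the distribution function of the uniform distribution on $\{(1,a),(2,b),(3,c),(4,d)\}$.

**Example 1.** Take the envelopes of $F_{2431}$ and $F_{4132}$. This p-box is coherent, and $\underline F=F_{4231}$ is a distribution function. The width $\overline F-\underline F$ equals $1/4$ on
$$\big([1,2)\times[2,4)\big)\cup\big([2,4)\times[1,2)\big)$$
and vanishes elsewhere.

Let $G=A_{(1,4)}\cup A_{(3,3)}\cup A_{(4,1)}$. Its disjoint subsets $A_{(1,4)}\cup A_{(4,1)}$ and $(2,3]^2$ have all their corners at points of zero width. Their probabilities are therefore $1/2$ and $1/4$ under every $P\in\mathcal M$, and $\underline E(G)\ge3/4$.

For a decreasing staircase $S\subseteq G$, the value (2) is the probability of $S$ under $F_{4231}$, minus the widths at the points $(x_i,y_{i+1})$. If $(2,2)\notin S$, then $(3,3)\notin S$ and $V(S)\le1/2$. Suppose that $(2,2)\in S$. If also $(1,4)\in S$, then $x_1=1$ and $2\le y_2\le3$, so the width at $(x_1,y_2)$ cancels the mass of $(1,4)$. The same applies to $(4,1)$. Hence $V(S)\le1/2$ in all cases. ♦

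**Example 2.** Take the envelopes of $F_{2143}$, $F_{3142}$ and $F_{2413}$. This p-box is coherent, and $\overline F=F_{2143}$ is a distribution function. Let $G=A_{(1,2)}\cup A_{(2,1)}$. Since $\underline F=0$ on $G$, every decreasing staircase $S\subseteq G$ has $V(S)\le0$.

Any distribution function $F$ in the p-box satisfies
$$F(1,1)=0,\quad F(1,3)=F(3,1)=\tfrac14,\quad F(3,3)=\tfrac12,\quad F(2,2)\ge\tfrac14 .$$
The probability of $(1,3]^2\setminus(1,2]^2$ is therefore $F(1,2)+F(2,1)-F(2,2)$. As this is non-negative, $\underline E(G)\ge1/4$. ♦

The monotonicity of the event cannot be dropped either, even if we allow all its subsets in $\mathcal A$.

**Example 3.** Let $X$ and $Y$ be uniform on $\{1,3\}$, and use $(C_{\rm L},C_{\rm M})$ in (1). Put $G_1=A_{(1,1)}$ and $G_2=(2,+\infty)\times(-\infty,1]$. Then $\underline E(G_1\cup G_2)=1/2$, whereas $\underline E(G_1)=\underline E(G_2)=0$. If $S\in\mathcal A$ is contained in $G_1\cup G_2$, the expansions of $S\cap G_1$ and $S\cap G_2$ have no point in common. Hence $V(S)=V(S\cap G_1)+V(S\cap G_2)\le0$. ♦

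Finally, the formula does not extend to three variables.

**Example 4.** In $\mathbb R^3$, let $\underline F$ correspond to the uniform distribution on the unit vectors $e_1,e_2,e_3$, and $\overline F$ to the point mass at the origin. Put $G=A_{e_1}\cup A_{e_2}\cup A_{e_3}$. Each of the three sets $A_{e_i+e_j}$, $i<j$, has probability at least $2/3$. The sum of their indicators is at most $1+2\cdot1_G$. Thus $\underline E(G)\ge1/2$.

The expansion of a decreasing staircase $S\subseteq G$ only involves points of $G$, and there $\underline F\le\overline F/3\le\overline F$. Hence $V(S)\le\sum_pc_p\overline F(p)/3\le1/3$. ♦

## 4. Coherence when one bound is a distribution function

When only one of the bounds is a distribution function, Lemma 3 still allows us to characterise coherence.

**Proposition 2.** *Let $\underline F\le\overline F$ be functions on $N$ that satisfy (I-RI1) and (I-RI2), with $\overline F$ 2-increasing. For every node $p=(p_1,p_2)$ there is a feasible $H$ with $H(p)=\underline F(p)$.*

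*Proof.* Let $\gamma$ be the indicator of $[0,p_1]\times[0,p_2]\subseteq K^+$. Then $\Delta\gamma$ is $1$ at $p$ and $0$ elsewhere. Take a maximal minorant $f$ and put $\psi=\gamma-f$. This function is non-negative and vanishes on the frame. By Lemma 2 it suffices to prove that $\psi=0$, for then the least feasible value of $H(p)$ is $V(\gamma)=\underline F(p)$.

By parts (a) and (c) of Lemma 3, no rectangle on which $\psi>0$ has either of these properties:

(i) $\Delta\psi>0$ at both main corners, and neither of them is $p$;

(ii) $\Delta\psi<0$ at both opposite corners, and $\Delta\psi>0$ at a main corner other than $p$.

From now on we use only these facts about $\psi$. They are invariant under exchanging the coordinates and under a half-turn of the grid.

*Step 1.* We claim that $\psi(a,j)\le\psi(a+1,j)$ for all $j$ whenever $a<p_1$. Otherwise, let $b$ be the largest $j$ for which this fails. Then $\Delta\psi(a,b)>0$ and $\psi(a,b)>0$. Let $k<b$ be the largest index with $\psi(a,k)=0$.

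By (3), the sum of $\Delta\psi$ over $[0,a)\times[k,b)$ is $\psi(a,b)>0$. Choose in this range a node $(r,l)$ with $\Delta\psi(r,l)>0$ and $r$ as large as possible. For $r<i\le a$ and $k<j\le b$, Eq. (3) gives
$$\psi(i,j)\ge\psi(a,j)+\psi(i,k)>0.$$
Since $r<a<p_1$, the rectangle $(r,a]\times(l,b]$ has property (i). This contradiction proves the claim.

Applying the symmetries, we also get
$$\psi(i,j)\ge\psi(i+1,j)\ \text{ if }i>p_1,\qquad\psi(i,j)\ge\psi(i,j+1)\ \text{ if }j>p_2.\tag{6}$$

*Step 2.* The condition $a<p_1$ served only to ensure that two nodes with $\Delta\psi>0$ were different from $p$. If $\Delta\psi(p)\le0$, this is automatic. Then $\psi$ is increasing along every row, and it vanishes because it does so on the frame. It remains to exclude the case $\Delta\psi(p)>0$.

*Step 3.* Suppose that $\Delta\psi(p)>0$. By (3), the sum of $\Delta\psi$ along a row of nodes is zero. So $\Delta\psi(a,p_2)<0$ for some $a\ne p_1$. After a half-turn if necessary, $a>p_1$.

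Put $\delta(j)=\psi(a,j)-\psi(a+1,j)$, which is non-negative by (6). As $\Delta\psi(a,j)=\delta(j)-\delta(j+1)$, we have $\delta(p_2+1)>0$. Let $b$ be the largest index with $\delta(b)>0$. Then $b>p_2$ and $\Delta\psi(a,b)>0$.

Next put $\eta(i)=\psi(i,b)-\psi(i,b+1)$, also non-negative by (6). As $\Delta\psi(i,b)=\eta(i)-\eta(i+1)$, we have $\eta(a)>0$. Let $r<a$ be the largest index with $\eta(r)=0$. It exists since $\eta(0)=0$, and $\Delta\psi(r,b)<0$.

For $r<i\le a$ and $p_2<j\le b$, Eq. (6) gives $\psi(i,j)\ge\psi(i,b)\ge\eta(i)>0$. Thus $\psi>0$ on the rectangle $(r,a]\times(p_2,b]$, which has property (ii). This is a contradiction. ∎

**Theorem 2.** *Let $(\underline F,\overline F)$ be a bivariate p-box.*

*(a) If $\overline F$ is a distribution function, the p-box is coherent if and only if it satisfies (I-RI1) and (I-RI2).*

*(b) If $\underline F$ is a distribution function, the p-box is coherent if and only if it satisfies (I-RI3) and (I-RI4).*

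*Proof.* Necessity was recalled in Section 2.1. For sufficiency in (a), note that $\overline E(A_p)=\overline F(p)$ because $\overline F$ is a distribution function. Proposition 2 gives $e_\Gamma(A_p)=\underline F(p)$ on every grid having $p$ as a node. Hence $\underline E(A_p)=\underline F(p)$ by Lemma 1.

For (b), apply the reflection used in the proof of Proposition 1. It exchanges the bounds and turns (I-RI3), (I-RI4) into (I-RI1), (I-RI2). Proposition 2 then gives $e_\Gamma(A_p^c)=1-\overline F(p)$, and we conclude in the same way. ∎

**Corollary 1.** *Let $(\underline C,\overline C)$ be an imprecise copula. If $\underline C$ or $\overline C$ is a copula, then $\underline C$ and $\overline C$ are the lower and upper envelopes of the copulas that lie between them.*

*Proof.* Compose both functions with the uniform distribution function on $[0,1]$ in each argument. The resulting p-box is coherent by Theorem 2. Every distribution function in it restricts to a copula on $[0,1]^2$. ∎

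By the counterexample in [8], the assumption on one of the bounds cannot be omitted.

## 5. Sums and comparisons of random variables

### 5.1. Two-sided bounds on the copula

Let $\underline C\le\overline C$ be copulas. Theorem 1 applies to the p-box (1), whatever the marginal p-boxes are. For instance, $\underline E(X+Y<t)$ is the supremum of (2) subject to $x_i+y_i<t$ for all $i$.

The event $\{X>Y\}$, which underlies statistical preference [6, Section 4], is approximated by unions of sets $(x_i,+\infty)\times(-\infty,y_i]$. Hence $\underline E(X>Y)$ is the supremum of $0$ and of the numbers
$$\underline F_Y(y_k)-\sum_{i=1}^k\overline F(x_i,y_i)+\sum_{i=1}^{k-1}\underline F(x_{i+1},y_i),$$
where $x_1<\dots<x_k$ and $y_1<\dots<y_k$ are real and $y_i\le x_i$.

The p-box (1) may contain distributions whose copula is not between $\underline C$ and $\overline C$. The next result deals with the smaller model that excludes them.

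**Corollary 2.** *Let $\underline C\le\overline C$ be copulas, and let the four marginal bounds be continuous distribution functions of Borel probability measures on $\mathbb R$. Let $\mathcal P$ be the set of Borel probability measures on $\mathbb R^2$ with marginals in the two p-boxes and with a copula between $\underline C$ and $\overline C$.*

*Given an open monotone event $G$, put $F_X^*=\underline F_X$ if $1_G$ is decreasing in $x$, and $F_X^*=\overline F_X$ otherwise. Define $F_Y^*$ likewise. Then $\min_{P\in\mathcal P}P(G)$ exists and is given by the staircase formula for the p-box*
$$\big(\underline C(F_X^*,F_Y^*),\ \overline C(F_X^*,F_Y^*)\big).$$

*Proof.* Represent $P\in\mathcal P$ as the law of $(F_X^{-1}(U_1),F_Y^{-1}(U_2))$, where $(U_1,U_2)$ is distributed according to a copula between $\underline C$ and $\overline C$. Since $G$ is monotone, replacing $F_X,F_Y$ by $F_X^*,F_Y^*$ does not increase its probability. By Sklar's theorem and continuity, the members of $\mathcal P$ with these marginals are exactly the Borel probability measures in the displayed p-box. Now apply Theorem 1. ∎

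In particular, writing $u_i=\underline F_X(x_i)$ and $v_i=\underline F_Y(y_i)$, we get
$$\min_{P\in\mathcal P}P(X+Y<t)=\sup\Big\{\sum_{i=1}^k\underline C(u_i,v_i)-\sum_{i=1}^{k-1}\overline C(u_i,v_{i+1})\Big\}.\tag{7}$$
The supremum is over $k\ge1$, $x_1<\dots<x_k$ and $y_1>\dots>y_k$ with $x_i+y_i<t$. The event $\{X+Y>t\}$ gives the best upper bound on $P(X+Y\le t)$ in the same way.

**Remark 2.** If $\overline C=C_{\rm M}$, one quadrant suffices in (7). Indeed, let $k\ge2$. If $u_1\le v_2$, then $\underline C(u_1,v_1)\le u_1=\overline C(u_1,v_2)$, and the first quadrant can be removed without loss. Otherwise $v_k<u_{k-1}$, and the last one can be removed. We thus recover the bound of Williamson and Downs [14], and that of Makarov [5] and Rüschendorf [10] when also $\underline C=C_{\rm L}$. ♦

### 5.2. Independent products

It was observed in [6, Remark 2] that the p-box built from the product copula retains only part of the assumption of independence. Theorem 1 measures the loss exactly.

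**Example 5.** Let $\overline F_X=\overline F_Y$ be uniform on $[0,1]$ and $\underline F_X=\underline F_Y$ uniform on $[\varepsilon,1+\varepsilon]$. Use the product copula in (1). Fix $0<s\le1-\varepsilon$ and let $G=\{X+Y\le s+2\varepsilon\}$. For independent variables with marginals in these p-boxes, the least probability of $G$ is $s^2/2$. For the bivariate p-box, we claim that
$$\underline E(G)=\frac{s^2}2-\min_{k\ge1}\left\{\frac{(s-(k-1)\varepsilon)^2}{2(k+1)}+(k-1)\varepsilon\Big(s+\frac\varepsilon2\Big)\right\}.\tag{8}$$

Put $u_i=x_i-\varepsilon$ and $v_i=y_i-\varepsilon$ in (2). A first or last quadrant with $\underline F=0$ can be removed without loss. We may therefore assume that $u_i,v_i>0$ and $u_i+v_i\le s$, so that
$$V(S)=\sum_{i=1}^ku_iv_i-\sum_{i=1}^{k-1}(u_i+\varepsilon)(v_{i+1}+\varepsilon).$$
If $v_i-v_{i+1}\le\varepsilon$, removing the $i$-th quadrant does not decrease this expression. Once no such $i$ remains, the expression is increasing in each $u_i$, and we may take $u_i=s-v_i$.

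Let $d_0,\dots,d_k$ be the lengths of the intervals into which the $u_i$ divide $[0,s]$. Then
$$V(S)=\frac{s^2}2-\frac12\Big(d_0^2+d_k^2+\sum_{i=1}^{k-1}(d_i-\varepsilon)^2\Big)-(k-1)\varepsilon\Big(s+\frac\varepsilon2\Big).$$
The $k+1$ numbers being squared add up to $s-(k-1)\varepsilon$, so it is best to make them equal. This is possible when $(k-1)\varepsilon<s$. The other values of $k$ give negative numbers, both here and in (8). This proves the claim.

For $\varepsilon=0.01$ and $G=\{X+Y\le1\}$, independence gives $0.4802$ and the best single quadrant gives $0.2401$. The exact natural extension is approximately $0.3692$, reached with six quadrants. For fixed $s$ and $\varepsilon\to0$, the loss in (8) is asymptotic to $\sqrt{2s^3\varepsilon}$, and the optimal $k$ tends to infinity. Thus the number of steps in Theorem 1 cannot be bounded in advance. ♦

## 6. Conclusions and open problems

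We have shown that a bivariate p-box bounded by two distribution functions determines the lower and upper probabilities of all monotone events by inclusion–exclusion over staircases. With only one such bound the formula may fail, but two of the rectangle inequalities then characterise coherence.

Three questions remain. First, it would be useful to describe all the coherent p-boxes for which the staircase formula holds. Second, our argument uses the fact that $\gamma_L$ takes only two values, so it does not determine the lower expectations of monotone gambles. Third, Example 4 rules out the direct extension of Theorem 1 to three variables, but we do not know whether Theorem 2 has a multivariate analogue.
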